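# Ex Ante Persuasion with Sequential Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Celli, Coniglio and Gatti that an optimal *ex ante* persuasive signaling scheme for two receivers in a sequential game can be computed in polynomial time. Our proof uses one elementary lemma, proved by cutting up the unit interval, and one linear program with linearly many variables and constraints per state. It needs no separation oracle and no correlation plans. It applies to every prior given as a list of states, and so recovers everything that the original argument establishes. The original paper also claims the theorem for product priors given only by their marginals, through a replacement of the prior that can change the optimum. We prove that version for one receiver. For two receivers we show that it is false unless $\mathsf P=\mathsf P^{\#\mathsf P}$.

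## 1 Introduction

In *Bayesian persuasion* [1], an informed sender commits to a rule for disclosing information in order to steer the choices of others. Celli, Coniglio and Gatti [2] study receivers who play an extensive-form game and who decide whether to obey the sender before seeing her private recommendations. This *ex ante* requirement is the Bayesian counterpart of coarse correlated equilibrium [3]. Their main result [2, Theorem 3] is that an optimal scheme can be found in polynomial time when there are at most two receivers.

We know of two routes to this result. The proof in [2], which builds on the complete-information case [4], starts from a linear program (LP) with exponentially many variables. It separates over the dual by enumerating leaves and solving a constrained plan-search problem for each, and then recovers a primal solution from the ellipsoid method. A second oracle-based argument supplies strategies of small support.

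The other route is the compact LP of Farina, Bianchi and Sandholm [5]. It is stated for complete information, and extends to a list of states by taking one copy of its polytope per state. Its difficulty lies in the theorem of von Stengel and Forges [6] that describes *correlation plans*, which have a coordinate for each relevant pair of sequences. Farina and Sandholm [7] reprove and extend that theorem by a recursive decomposition. The polynomial-time algorithm of Zhang and Sandholm [8] concerns a different model, in which the mediator can pass information between players during play.

Three ideas below come from this literature.

- Coarse incentives involve only the distribution of the outcome and the marginal strategies. This is used in [4, 5]. Zhang et al. [9] isolate the corresponding polytope and represent it by a DAG, whose size is exponential in an information parameter.
- Once the outcome is fixed, the receivers can be treated separately. This drives the oracles of [2, 4].
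- The inequalities of our Lemma 1 appear in the mixed-integer pricing problem of [4], where the outcome variables are binary.

Our observation is that these inequalities remain exact when the outcome is random. To our knowledge this has not been stated before.

**Original contributions.** We give a short, self-contained proof of the theorem for instances whose states are listed in the input (Theorem 1). The algorithm is deterministic and exact, and it outputs the scheme as a table. The only outside results used are the polynomial-time solvability of explicitly written rational LPs [10] and the existence of mixed Nash equilibria in finite games [11]. The same construction gives the small-support result of [2] (Corollary 1).

The theorem in [2] is also meant to cover exponentially many states, described by independent marginals. The proof there solves such an instance only after changing its prior (Section 2.3). We prove this stronger claim for one receiver (Proposition 1). We do not prove it for two receivers: in that case we show that producing even one optimal recommendation is $\#\mathsf P$-hard (Theorem 2). Neither of these two results is needed for Theorem 1.

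## 2 Bayesian Persuasion with Sequential Games

A sender $S$ observes a state $\theta$, drawn from a commonly known prior $\mu$ on a finite set $\Theta$. A set $\mathcal R$ of receivers, who do not observe $\theta$, play a finite extensive-form game (EFG) $\Gamma$ with perfect recall and no chance moves. If play ends at the leaf $z$, each $j\in\mathcal R\cup\{S\}$ gets $u_j(\theta,z)$. All input numbers are rational.

### 2.1 Background on EFGs

Let $H$ be the set of nodes and $Z$ the set of leaves. Receiver $i$ has information sets (infosets) $\mathcal I_i$ and actions $A_i$. The actions available at $I$ form the set $A(I)$, and distinct infosets have disjoint action sets.

We use the sequence form [12]. By perfect recall, a sequence of $i$'s actions is determined by its last action, so her set of sequences is $Q_i=\{\emptyset\}\cup A_i$. Let $q_i(h)\in Q_i$ be her sequence on the path to the node $h$. All nodes of an infoset $I\in\mathcal I_i$ have the same sequence, written $q(I)$. In particular, a path meets $I$ at most once. Put $\mathcal I_i(q)=\{I\in\mathcal I_i: q(I)=q\}$. The sequences and infosets of $i$ form a tree rooted at $\emptyset$, in which $q$ has children $\mathcal I_i(q)$ and $I$ has children $A(I)$.

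A *plan* $\sigma_i\in\Sigma_i$ chooses an action $\sigma_i(I)\in A(I)$ at every $I\in\mathcal I_i$. Every plan *plays* $\emptyset$, and it plays $a\in A(I)$ if it plays $q(I)$ and $\sigma_i(I)=a$. A profile $\sigma\in\Sigma=\prod_i\Sigma_i$ leads to a leaf $z(\sigma)$, and

$$
z(\sigma)=z\quad\Longleftrightarrow\quad \sigma_i\text{ plays }q_i(z)\text{ for every }i\in\mathcal R. \tag{1}
$$

A *realization plan* is a function $r_i:Q_i\to\mathbb R_{\ge0}$ with

$$
r_i(\emptyset)=1,\qquad \sum_{a\in A(I)}r_i(a)=r_i(q(I))\quad\text{for all }I\in\mathcal I_i .
$$

A distribution on $\Sigma$ *induces* the outcome distribution $p(z)=\Pr[z(\sigma)=z]$ and the realization plans $r_i(q)=\Pr[\sigma_i\text{ plays }q]$.

### 2.2 *Ex ante* Persuasiveness

A *signaling scheme* $\varphi$ assigns to each state $\theta$ a distribution $\varphi_\theta$ on $\Sigma$. The sender draws $\sigma\sim\varphi_\theta$ and privately recommends $\sigma_i$ to receiver $i$.

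**Definition 1** ([2]). The scheme $\varphi$ is *ex ante persuasive* if, with $\theta\sim\mu$ and $\sigma\sim\varphi_\theta$,

$$
\mathbb E\,u_i(\theta,z(\sigma))\ \ge\ \mathbb E\,u_i(\theta,z(\sigma_i',\sigma_{-i}))\qquad\text{for all }i\in\mathcal R,\ \sigma_i'\in\Sigma_i .
$$

The problem OPT-EA asks for an *ex ante* persuasive scheme that maximizes $\mathbb E\,u_S(\theta,z(\sigma))$.

### 2.3 Comparison of Input Formats

In [2], a state is a vector $(\theta_a)_a$ of independent *action types*. There are two ways to encode an instance.

- An **explicit** instance lists $\Gamma$, the states, their probabilities and the payoffs $u_j(\theta,z)$. Here we allow any prior, independent or not.
- In a **succinct** instance, $u_j(\theta,z)$ depends on $\theta$ only through the types of the actions leading to $z$. The input is the *auxiliary game* $\hat\Gamma$ of [2]. In it, every action is followed by a move of Nature that draws the action's type from its marginal, and payoffs are listed at the leaves. The number of states can be exponential in the size of $\hat\Gamma$.

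The proof in [2] starts from a succinct instance and has two steps.

1. It computes a mixed strategy $\mu^*$ of Nature, with support $\Theta^*$ of polynomial size, that is realization equivalent to the marginals in $\hat\Gamma$.
2. It solves the explicit instance with states $\Theta^*$ and prior $\mu^*$. This is the program called B in [2].

Corollary 1 and Theorem 1 below carry out these two steps. However, the first step does not preserve the sender's problem, because she also observes the types of actions that are not played.

**Example 1.** *A single receiver with constant payoff chooses between two actions, whose types are independent and uniform on $\{0,1\}$. The sender earns the type of the chosen action, so her optimum is $3/4$. The realization-equivalent strategies of Nature are the couplings of two fair coins. The two extreme ones, which are the possible outputs of the first step in [2], are uniform on $\{00,11\}$ and uniform on $\{01,10\}$. Under these priors the optimum is $1/2$ and $1$, respectively.*

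## 3 Positive Result

We first determine which outcome distributions and realization plans can be induced together. The theorem then follows from a single LP.

### 3.1 Small Supported Joint Strategies

For a distribution $p$ on $Z$ and an action $a$, let $p[a]$ be the total probability of the leaves whose path uses $a$. An action must be planned at least as often as it is used. The next lemma says that there is no other constraint.

**Lemma 1.** *Let $p$ be a distribution on $Z$, and let $r_i$ be a realization plan for each $i\in\mathcal R$. Some distribution on $\Sigma$ induces $p$ and all the $r_i$ if and only if*

$$
r_i(a)\ge p[a]\qquad\text{for all }i\in\mathcal R,\ a\in A_i .
$$

*For rational data, such a distribution with at most $|Z|+\sum_i|A_i|$ profiles in its support can be computed in polynomial time.*

*Proof.* If the path to $z(\sigma)$ uses $a\in A_i$, then $\sigma_i$ plays $a$. This proves necessity.

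For sufficiency, partition $[0,1)$ into intervals $X_z$ of length $p(z)$. Let $X_a$ be the union of the $X_z$ over the leaves whose path uses $a$, so that $X_a$ has length $p[a]$. Put $X_\emptyset=[0,1)$.

Fix a receiver $i$. We build sets $Y_q\supseteq X_q$ of length $r_i(q)$, for $q\in Q_i$, from the root down, starting with $Y_\emptyset=[0,1)$. Suppose $Y_{q(I)}$ has been built. By perfect recall, the sets $X_a$ with $a\in A(I)$ are disjoint and lie in $X_{q(I)}\subseteq Y_{q(I)}$. The rest of $Y_{q(I)}$ has length

$$
r_i(q(I))-\sum_{a\in A(I)}p[a]\ =\ \sum_{a\in A(I)}\bigl(r_i(a)-p[a]\bigr).
$$

Cut this rest, from left to right, into pieces of lengths $r_i(a)-p[a]\ge0$. Let $Y_a$ be $X_a$ together with its piece. Then $Y_a$ has length $r_i(a)$, and the sets $Y_a$ with $a\in A(I)$ partition $Y_{q(I)}$.

For $t\in[0,1)$, let $\sigma_i^t(I)$ be the action $a\in A(I)$ with $t\in Y_a$, or a fixed default action if $t\notin Y_{q(I)}$. By induction, $\sigma_i^t$ plays $q$ exactly when $t\in Y_q$. If $t\in X_z$, then $t\in X_{q_i(z)}\subseteq Y_{q_i(z)}$ for every $i$, so $z(\sigma^t)=z$ by (1). Hence, for uniform $t$, the profile $\sigma^t$ induces $p$ and all the $r_i$.

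The first partition makes fewer than $|Z|$ cuts, each infoset $I$ adds fewer than $|A(I)|$, and $\sigma^t$ is constant between consecutive cuts. All cuts are multiples of $1/D$, where $D$ is a common denominator of the data. This gives the bounds on the support and the running time. ∎

The small-support result of [2, Section 3.1], which goes back to Koller and Megiddo [13], follows from the same construction.

**Corollary 1.** *Given a rational behavioral strategy of a player $i$ with perfect recall, one can compute in polynomial time a realization-equivalent mixed strategy supported on at most $|Q_i|$ plans.*

*Proof.* Multiply the action probabilities along each sequence to obtain $r_i$. Run the construction for $i$ alone, with every $X_a$ empty and every $p[a]$ replaced by $0$. It makes at most $|A_i|$ cuts and yields a mixed strategy with realization plan $r_i$. ∎

### 3.2 Optimal *Ex Ante* Persuasive Schemes

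Let $\mathcal R=\{1,2\}$, adding a receiver who never moves if there is only one. Write $-i$ for the receiver other than $i$. The LP has variables $p^\theta(z)$, $r_i^\theta(q)$ and $v_i(I)$. We abbreviate two linear expressions:

$$
U_j=\sum_{\theta}\mu(\theta)\sum_{z}p^\theta(z)\,u_j(\theta,z),
\qquad
g_i(q)=\sum_{\theta}\mu(\theta)\sum_{z:\,q_i(z)=q}r_{-i}^\theta\bigl(q_{-i}(z)\bigr)\,u_i(\theta,z).
$$

The LP maximizes $U_S$ subject to the following constraints for $i=1,2$:

$$
p^\theta\text{ is a distribution on }Z,\quad r_i^\theta\text{ is a realization plan},\quad r_i^\theta(a)\ge p^\theta[a]\qquad(\theta\in\Theta,\ a\in A_i), \tag{2}
$$

$$
v_i(I)\ \ge\ g_i(a)+\sum_{J\in\mathcal I_i(a)}v_i(J)\qquad(I\in\mathcal I_i,\ a\in A(I)), \tag{3}
$$

$$
U_i\ \ge\ g_i(\emptyset)+\sum_{J\in\mathcal I_i(\emptyset)}v_i(J). \tag{4}
$$

Constraints (3) and (4) are the usual sequence-form bound on a best response [12], also used in [2, 4, 5]. The LP has $O(|\Theta|\,|H|)$ variables and constraints.

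**Theorem 1.** *For $|\mathcal R|\le2$, an optimal ex ante persuasive scheme for an explicit instance can be computed in polynomial time.*

*Proof.* By Lemma 1, applied in each state, the solutions of (2) are exactly the families $(p^\theta,r_1^\theta,r_2^\theta)_\theta$ induced by signaling schemes. Fix such a family and any scheme that induces it. When both receivers obey, each $j$ earns $U_j$.

Suppose receiver $i$ uses a fixed plan $\sigma_i'$ instead. There is only one other receiver. So by (1), in state $\theta$ the leaf $z$ is reached with probability $r_{-i}^\theta(q_{-i}(z))$ if $\sigma_i'$ plays $q_i(z)$, and with probability $0$ otherwise. Her expected payoff is therefore the sum of $g_i(q)$ over the sequences $q$ that $\sigma_i'$ plays.

Backward induction on her tree of sequences and infosets shows that the largest such sum is $g_i(\emptyset)+\sum_{J\in\mathcal I_i(\emptyset)}v_i^*(J)$, where

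$$
v_i^*(I)=\max_{a\in A(I)}\Bigl(g_i(a)+\sum_{J\in\mathcal I_i(a)}v_i^*(J)\Bigr).
$$

The vector $v_i^*$ satisfies (3), and by induction every solution of (3) satisfies $v_i\ge v_i^*$. So some $v_1,v_2$ satisfy (3) and (4) if and only if the scheme is *ex ante* persuasive.

Thus the LP maximizes the sender's payoff over all persuasive schemes. Its objective is bounded by (2). It is feasible, because the sender can ignore $\theta$ and recommend a Nash equilibrium of the game with payoffs $\mathbb E_\theta u_i(\theta,\cdot)$. Solve the LP, and apply Lemma 1 in each state to obtain $\varphi_\theta$. ∎

With one receiver, succinct instances are also tractable under their true prior. The proof, in Appendix A, uses priority rules of the kind familiar from reduced-form auctions [14, 15].

**Proposition 1.** *For $|\mathcal R|=1$, an optimal ex ante persuasive scheme for a succinct instance can be computed in polynomial time, in a form from which each $\varphi_\theta$ can be listed in polynomial time.*

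## 4 Negative Result

The remaining case is that of two receivers and a succinct instance. A scheme may then be too large to write down, so we ask only for one recommendation in one state.

The reduction uses the first receiver's incentive constraints to charge the sender for a weighted sum of many independent types, although each payoff involves at most one of them. Such sums also underlie the hardness results of Gopalan, Nisan and Roughgarden [16] for public projects and of Dughmi and Xu [17] for the value of *ex interim* persuasion. The proof is in Appendix A.

**Theorem 2.** *The following task is $\#\mathsf P$-hard under polynomial-time Turing reductions. Given a succinct instance with two receivers and a state $\theta$, output a profile $\sigma$ such that $\varphi_\theta(\sigma)>0$ for some optimal ex ante persuasive scheme $\varphi$. This holds even if each receiver moves once and only actions at the root have more than one type.*

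So the gap shown by Example 1 cannot be repaired unless $\mathsf P=\mathsf P^{\#\mathsf P}$. Even a randomized polynomial-time sampler for an optimal scheme would let us compute every $\#\mathsf P$ function in randomized polynomial time.

## 5 Discussion

Two-receiver *ex ante* persuasion depends only on an outcome distribution and two realization plans per state, and the inequalities $r_i(a)\ge p[a]$ are the only link between them. Lemma 1 holds for any number of receivers. The restriction to two is used once, in computing the payoff of a deviation. With three receivers that payoff depends on the joint distribution of the other two plans, and the problem is $\mathsf{NP}$-hard [2, 6].

For at most two receivers, the status of the theorem of [2] is as follows.

| Input | One receiver | Two receivers |
|---|---|---|
| Explicit | polynomial (Theorem 1) | polynomial (Theorem 1) |
| Succinct, prior replaced by $\mu^*$ as in [2] | polynomial (Corollary 1, Theorem 1) | polynomial (Corollary 1, Theorem 1) |
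| Succinct, true prior | polynomial (Proposition 1) | $\#\mathsf P$-hard (Theorem 2) |

## Appendix A. Omitted Proofs

### Proof of Proposition 1

With one receiver, perfect recall makes every infoset a singleton. So each action labels one edge of $\Gamma$, and recommending a plan amounts to recommending a leaf. Write $(U_S,U_1)$ for the expected payoffs of a scheme. Persuasiveness is the single constraint $U_1\ge\beta$, where $\beta=\max_z\mathbb E\,u_1(\theta,z)$ is computed directly from $\hat\Gamma$.

Let $\hat Z$ be the set of leaves of $\hat\Gamma$, and let $u(y)\in\mathbb Q^2$ be the payoff pair at $y\in\hat Z$. Call $y$ *available* in state $\theta$ if the types on its path agree with $\theta$. In each state the available leaves correspond bijectively to $Z$, so a scheme picks a random available leaf. A *priority rule* fixes an order $y_1,y_2,\dots$ of $\hat Z$ and picks the first available leaf.

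*Evaluating a priority rule.* For $T\subseteq\hat Z$, let $f(T)$ be the probability that no leaf of $T$ is available. It can be computed from the leaves up:

- assign $0$ to the leaves in $T$ and $1$ to the other leaves;
- at a node of Nature, average the values of the children according to the marginal;
- at a node of the receiver, multiply the values of the children.

This is correct because a type is independent of the types below it, and different branches at a receiver's node involve disjoint sets of actions. The rule picks $y_k$ with probability $f(\{y_1,\dots,y_{k-1}\})-f(\{y_1,\dots,y_k\})$. Its payoff pair is therefore computable in polynomial time.

*Few priority rules suffice.* The payoff pairs of all schemes form a polytope $C\subseteq\mathbb R^2$. For $\alpha\in\mathbb R^2$, order the leaves by decreasing $\alpha\cdot u(y)$, breaking ties in a fixed way. This rule maximizes $\alpha\cdot u$ in every state, so its payoff pair maximizes $\alpha\cdot x$ over $x\in C$.

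The lines $\{\alpha:\alpha\cdot u(y)=\alpha\cdot u(y')\}$, for $u(y)\ne u(y')$, cut the plane into $O(|\hat Z|^2)$ open sectors. The order is constant on each sector, and the sectors can be listed by sorting the lines by slope. Each vertex of $C$ is the unique maximizer for a nonempty open set of vectors $\alpha$, so it is attained by the rule of some sector.

Mixtures of these $O(|\hat Z|^2)$ rules thus attain all of $C$. An LP in the mixture weights, maximizing $U_S$ subject to $U_1\ge\beta$, gives an optimal scheme. ∎

### Proof of Theorem 2

Given positive integers $c_1,\dots,c_m$ and an integer $b\ge0$, it is $\#\mathsf P$-hard to compute

$$
N=\bigl|\{x\in\{0,1\}^m: c\cdot x\le b\}\bigr|.
$$

Indeed, counting the solutions of $c\cdot x=b$ is $\#\mathsf P$-complete (see, e.g., [18, Section 2.1]), and that count is a difference of two such numbers. Since $1\le N\le2^m$, binary search reduces the problem to deciding whether $K\le N$ for a given $K\in\{1,\dots,2^m\}$.

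*The instance.* Put

$$
d=m+1,\qquad w=(c_1,\dots,c_m,\,b+\tfrac12),\qquad W=\sum_{j=1}^d w_j,\qquad \tau=K/2^d .
$$

Receiver 1 chooses one of the actions $\mathrm{out},a_0,a_1,\dots,a_d$. For $j\ge1$, the action $a_j$ has a uniform type $\theta_j\in\{0,1\}$. All other actions have a single type. Without seeing this move, receiver 2 chooses a pair $(s,k)\in\{0,1\}\times\{0,\dots,d\}$. Her payoff is always $0$, and

$$
u_1=\begin{cases}
0&\text{after }\mathrm{out},\\
\tau-s&\text{after }a_0,\\
s\theta_j-d\cdot\mathbf 1[k=j]&\text{after }a_j,\ j\ge1 .
\end{cases}
$$

With the convention $w_0=0$, the sender's *cost* is

$$
-u_S=d\,w_k+2W\cdot\mathbf 1[\text{receiver 1 does not play }\mathrm{out}].
$$

The auxiliary game has $O(d^2)$ nodes, and all its numbers have polynomial length.

For the analysis, let $L(\theta)=\sum_{j=1}^d w_j\theta_j$. Sort the $2^d$ states by $L$, and call the resulting values $\ell_1\le\dots\le\ell_{2^d}$. Put $\lambda=(\ell_K+\ell_{K+1})/2\in[0,W]$.

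*A lower bound on the cost.* Take any persuasive scheme, and let $\rho$ be the probability that it does not recommend $\mathrm{out}$. Since $u_1\le1$, receiver 1 earns at most $\rho$ by obeying. Her deviations to $a_0$ and to $a_j$ therefore give

$$
\tau-\mathbb E[s]\le\rho,\qquad \mathbb E[s\theta_j]-d\Pr[k=j]\le\rho\quad(1\le j\le d).
$$

Hence the expected cost satisfies

$$
\begin{aligned}
\sum_{j=1}^d w_j\,d\Pr[k=j]+2W\rho
&\ \ge\ \mathbb E[sL]+W\rho\\
&\ \ge\ \mathbb E[sL]+\lambda\bigl(\tau-\mathbb E[s]\bigr)\\
&\ =\ \lambda\tau+\mathbb E[s(L-\lambda)]\\
&\ \ge\ \lambda\tau+\mathbb E[\min(0,L-\lambda)].
\end{aligned}\tag{5}
$$

*The bound is attained.* Always recommend $\mathrm{out}$. Set $s=1$ in the first $K$ states of the sorted order and $s=0$ in the others. In state $\theta$, choose $k=j$ with probability $s\theta_j/d$ for each $j\ge1$, and $k=0$ otherwise. Every action of receiver 1 then has expected payoff $0$, so the scheme is persuasive. Every step of (5) holds with equality.

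It follows that every optimal scheme makes the last step of (5) an equality. All states have positive probability. So every optimal scheme recommends $s=1$ with certainty in each state with $L<\lambda$, and $s=0$ with certainty in each state with $L>\lambda$.

*Reading off the answer.* Consider $\theta^\circ=(0,\dots,0,1)$. It is the only state with $L=b+\frac12$, and exactly $N$ states have a smaller value of $L$. Thus

$$
\ell_N<L(\theta^\circ)=\ell_{N+1}<\ell_{N+2}.
$$

If $K\le N$, then $L(\theta^\circ)>\lambda$, and every optimal recommendation at $\theta^\circ$ has $s=0$. If $K>N$, then $L(\theta^\circ)<\lambda$, and every optimal recommendation at $\theta^\circ$ has $s=1$. One such recommendation therefore decides whether $K\le N$. ∎
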